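# A Short Convergence Proof for Inexact Penalty Decomposition on Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the minimization of a continuously differentiable function over the vectors with at most $s$ nonzero components. For coercive objectives, Lapucci, Levato and Sciandrone showed that a penalty decomposition method with Armijo steps has cluster points, all of which satisfy the Lu–Zhang optimality conditions. We give a short, self-contained proof of this theorem, including finite termination of the inner loops. The algorithm is unchanged, and coercivity is weakened to boundedness of the initial level set. The proof places all inner and outer iterates in one compact set, independent of the penalty parameter, and reads both feasibility and stationarity from the stopping test. We also treat the derivative-free method of the same authors. A quadratic example shows that its convergence theorem is false as stated. We prove it under the additional condition that the product of the penalty parameter and the step tolerance tends to zero.

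**Keywords** Cardinality constraint · Penalty decomposition method · Armijo line search · Global convergence · Derivative-free optimization

**Mathematics Subject Classification** 90C26 · 90C30 · 90C56 · 65K05

## 1 Introduction

A cardinality constraint limits the number of variables that may be nonzero. Such constraints are basic to compressed sensing [1] and subset selection [2], and they make even least-squares problems $\mathcal{NP}$-hard [3]. Local algorithms therefore aim at necessary optimality conditions, such as those of [4,5].

The penalty decomposition (PD) method of Lu and Zhang [5] introduces a sparse copy of the variables, penalizes its distance from the original ones, and minimizes exactly over each block in turn. Lapucci, Levato and Sciandrone [6] showed that one Armijo step can replace the minimization over the original variables, and they also proposed a derivative-free variant. Kanzow and Lapucci [7] extended the inexact approach to general geometric constraints, and Cecere et al. [8] studied derivative-free PD over convex sets. Stronger stationarity properties have recently been obtained for different algorithms, under Lipschitz assumptions on the gradient [9,10].

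The purpose of this note is to simplify the analysis of the methods in [6]. For a continuously differentiable objective with a bounded initial level set, we give:

- (a) a short proof of the main result, [6, Theorem 3.1], together with the finiteness of the inner loops;
- (b) a proof of its derivative-free counterpart, [6, Theorem 4.1], when the penalty parameters $\tau_k$ and the tolerances $\varepsilon_k$ satisfy $\tau_k\varepsilon_k\to0$, and a counterexample to the published statement, which omits this condition.

The proof in (a) needs no coercivity lemma for the penalty function, no asymptotic theorem on line searches, no case analysis of supports and no normal cones. Its ingredients are not new. Index sets with exactly $s$ elements are used in [5]. Dividing the stopping test by the penalty parameter is a standard device, used in [7,8]. Arguing from a locally uniform decrease goes back at least to Polak [11]. The contribution is to combine them around one compact set, after which nothing else is required.

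Section 2 fixes the setting. Sections 3 and 4 treat the gradient-based and the derivative-free method, respectively. Section 5 compares the proof with earlier ones, and Sect. 6 concludes.

## 2 Background

The problem under study is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in Y=\{y\in\mathbb R^n:\|y\|_0\le s\},\tag{1}$$

where $\|y\|_0$ counts the nonzero components of $y$ and $s$ is an integer with $0<s<n$. A starting point $x^0\in Y$ is given, and the following assumption is always in force.

**Assumption 2.1** The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and the level set $\mathcal L=\{x\in\mathbb R^n: f(x)\le f(x^0)\}$ is bounded.

The level set is bounded whenever $f$ is coercive, as assumed in [6]. Under Assumption 2.1, $\mathcal L$ is compact, so $f$ has a finite minimum $f^*$ on $\mathbb R^n$.

For $I\subseteq\{1,\dots,n\}$, let $\bar I$ be its complement. We write $x_I\in\mathbb R^n$ for the vector that agrees with $x$ on $I$ and vanishes on $\bar I$. Thus $x-x_I=x_{\bar I}$.

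**Definition 2.1** ([5,6]) A point $\bar x$ satisfies the *Lu–Zhang conditions* for problem (1) if $\bar x_{\bar I}=0$ and $\nabla f(\bar x)_I=0$ for some $I$ with $|I|=s$.

### 2.1 The Projection onto the Feasible Set

Let $\Pi(u)$ be the set of points of $Y$ nearest to $u$ in the Euclidean norm. It is nonempty because $Y$ is closed. We shall not need to know which components a projection keeps.

**Lemma 2.1** *If $v\in\Pi(u)$, then $v=u_I$ for some $I$ with $|I|=s$.*

**Proof** Take any set $I$ of $s$ indices containing the support of $v$. Then $\|u-v\|^2=\|u-u_I\|^2+\|u_I-v\|^2$. Since $u_I\in Y$ and $v$ is a nearest point, the last term is zero. $\square$

The analysis takes place in the set

$$C=\{(u,u_I):\ u\in\mathcal L,\ |I|=s\}.$$

It is compact, being a finite union of linear images of $\mathcal L$, and it contains $(x^0,x^0)$.

### 2.2 The Penalty Decomposition Method

Both methods of [6] start from $(x^0,y^0)$ with $y^0=x^0$. They use penalty parameters $\tau_k=\theta^k\tau_0$, where $\tau_0>0$ and $\theta>1$, and positive tolerances $\varepsilon_k\to0$. Positivity is implicit in [6], where it is needed for the inner loops to stop.

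Outer iteration $k$ works with the following penalty function and its gradient in the first block:

$$q_k(u,v)=f(u)+\frac{\tau_k}{2}\|u-v\|^2,\qquad g_k(u,v)=\nabla f(u)+\tau_k(u-v).$$

Note that

$$q_k(u,v)\ge f(u)\ge f^*,\qquad q_k(x^0,y^0)=f(x^0).\tag{2}$$

An inner loop alternates descent steps in $u$ with the minimization of $q_k(u,\cdot)$ over $Y$, that is, with the choice of some $v\in\Pi(u)$. Neither operation increases $q_k$. A preliminary test decides whether the loop starts from the current pair or *restarts* from $(x^0,y^0)$.

## 3 The Inexact Penalty Decomposition Method

Fix $\gamma,\beta\in\,]0,1[$. The Armijo point is $A_k(u,v)=u-\alpha g_k(u,v)$, where $\alpha$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$q_k\big(u-t\,g_k(u,v),v\big)\le q_k(u,v)-\gamma t\,\|g_k(u,v)\|^2.\tag{3}$$

This point exists. If $g_k(u,v)=0$, then $t=1$ is accepted. Otherwise, the two sides of (3) agree at $t=0$, where their derivatives are $-\|g_k(u,v)\|^2$ and $-\gamma\|g_k(u,v)\|^2$. Hence (3) holds *strictly* for all small $t>0$.

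The following is Algorithm 2 of [6] in this notation.

---

**Algorithm 1: Inexact penalty decomposition**

For $k=0,1,\dots$:

1. Set $x^{\rm trial}=A_k(x^k,y^k)$.
2. If $q_k(x^{\rm trial},y^k)\le f(x^0)$, set $(u^0,v^0)=(x^k,y^k)$. Otherwise, set $(u^0,v^0)=(x^0,y^0)$.
3. Set $\ell=0$. While $\|g_k(u^\ell,v^\ell)\|>\varepsilon_k$, set $u^{\ell+1}=A_k(u^\ell,v^\ell)$, choose $v^{\ell+1}\in\Pi(u^{\ell+1})$, and increase $\ell$ by one.
4. Set $(x^{k+1},y^{k+1})=(u^\ell,v^\ell)$.

---

We first locate the iterates.

**Proposition 3.1** *All pairs $(u^\ell,v^\ell)$ and $(x^k,y^k)$ generated by Algorithm 1 belong to $C$.*

**Proof** We have $(x^0,y^0)\in C$, and steps 2 and 4 only copy existing pairs. So consider a pair $(u^\ell,v^\ell)$, $\ell\ge1$, created at step 3. Without a restart, $(u^1,v^0)$ is the pair $(x^{\rm trial},y^k)$ that passed the test at step 2. After a restart, $q_k(u^1,v^0)\le q_k(x^0,y^0)=f(x^0)$. In either case,

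$$f(u^\ell)\le q_k(u^\ell,v^\ell)\le q_k(u^1,v^0)\le f(x^0).$$

Thus $u^\ell\in\mathcal L$, and Lemma 2.1 gives $(u^\ell,v^\ell)\in C$. $\square$

The strict inequality that makes the line search finite also makes the inner loop finite.

**Proposition 3.2** *For every $k$, the loop at step 3 of Algorithm 1 terminates.*

**Proof** Otherwise, by Proposition 3.1, its iterates have a cluster point $(\bar u,\bar v)$, and $\|g_k(\bar u,\bar v)\|\ge\varepsilon_k>0$. Fix $t=\beta^j$ such that (3) is strict at $(\bar u,\bar v)$. By continuity, the same $t$ satisfies (3) at $(u^\ell,v^\ell)$ for infinitely many $\ell$. At each of these iterations the Armijo step is at least $t$, so $q_k$ decreases by at least $\gamma t\varepsilon_k^2$. Since $q_k$ never increases in the loop, this contradicts $q_k\ge f^*$. $\square$

The main theorem now follows from the stopping test.

**Theorem 3.1** *Under Assumption 2.1, Algorithm 1 generates an infinite bounded sequence $\{(x^k,y^k)\}$, which therefore has cluster points. At every cluster point $(\bar x,\bar y)$ we have $\bar x=\bar y\in Y$, and $\bar x$ satisfies the Lu–Zhang conditions for problem (1).*

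**Proof** The first assertion follows from Propositions 3.1 and 3.2. Let $(x^{k+1},y^{k+1})\to(\bar x,\bar y)$ along a subsequence. These pairs lie in $C$ and there are finitely many index sets, so we may assume that $y^{k+1}=x^{k+1}_I$ for one fixed $I$ with $|I|=s$. The stopping test then reads

$$\big\|\nabla f(x^{k+1})+\tau_k\,x^{k+1}_{\bar I}\big\|\le\varepsilon_k.\tag{4}$$

Keeping only the components in $I$ and passing to the limit gives $\nabla f(\bar x)_I=0$. Dividing (4) by $\tau_k\to\infty$ and passing to the limit gives $\bar x_{\bar I}=0$. Hence also $\bar y=\bar x_I=\bar x$. $\square$

This completes the proof of [6, Theorem 3.1]. The next two remarks are not needed for it.

**Remark 3.1** In [6], feasibility is deduced from the inequality $q_k(x^{k+1},y^{k+1})\le f(x^0)$, numbered (14) there. It can fail when the inner loop performs no iteration. Take $n=2$, $s=1$, $x^0=0$ and

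$$f(x)=\tfrac12\|x-(2,2)\|^2,\qquad \gamma=\beta=\tfrac12,\qquad \tau_0=\varepsilon_0=1,\qquad \tau_1=\varepsilon_1=7.$$

Then $x^1=(1,1)$ and, up to symmetry, $y^1=(1,0)$. At $k=1$ the trial value is $35/16<4=f(x^0)$, and $\|g_1(x^1,y^1)\|=\sqrt{37}<7$. The pair is therefore left unchanged, and $q_1(x^2,y^2)=9/2>f(x^0)$. The proof above covers empty loops, because $C$ does not depend on $k$.

**Remark 3.2** As in [6, Remark 3.1], step 3 may use other descent directions $d^\ell$ and accept any point at least as good as the corresponding Armijo point. Suppose that step 1 uses the direction that the first inner iteration would use from $(x^k,y^k)$. Then $q_k(u^1,v^0)\le f(x^0)$ still holds, and so does Proposition 3.1.

Suppose also that the directions are gradient-related: along any subsequence converging to a pair with $g_k\ne0$, they are bounded and $\limsup g_k(u^\ell,v^\ell)^Td^\ell<0$. In Proposition 3.2, take a cluster point $(\bar u,\bar v,\bar d)$ with $\eta=-g_k(\bar u,\bar v)^T\bar d>0$, and a step $t=\beta^j$ that passes the Armijo test along $\bar d$ strictly. Infinitely many iterations then decrease $q_k$ by at least $\gamma t\eta/2$, which is again impossible. The proof of Theorem 3.1 is unchanged.

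## 4 The Derivative-Free Penalty Decomposition Method

Now fix $\gamma,\delta\in\,]0,1[$ and $\sigma>1$, and assume, as in [6], that $\varepsilon_k<1$ for all $k$. The search directions $d_1,\dots,d_{2n}$ are the signed coordinate vectors $e_1,\dots,e_n,-e_1,\dots,-e_n$. Call a step $t>0$ along $d$ *successful* at $(u,v)$ if

$$q_k(u+td,v)\le q_k(u,v)-\gamma t^2.$$

The line search $S_k(u,v,d,a)$ returns $0$ if the tentative step $a>0$ is unsuccessful. Otherwise, it returns $\sigma^ja$, where $j\ge0$ is the least integer for which $\sigma^{j+1}a$ is unsuccessful. Such a $j$ exists because $q_k\ge f^*$.

The following restates Algorithm 4 of [6].

---

**Algorithm 2: Derivative-free penalty decomposition**

For $k=0,1,\dots$:

1. Set $x^{\rm trial}=x^k+\alpha d_i$ for the first $i$ such that $\alpha=S_k(x^k,y^k,d_i,1)>\varepsilon_k$. If there is none, set $x^{\rm trial}=x^k$.
2. If $q_k(x^{\rm trial},y^k)\le f(x^0)$, set $(u,v)=(x^k,y^k)$. Otherwise, set $(u,v)=(x^0,y^0)$.
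3. Set $a_1=\dots=a_{2n}=1$. While $\max_i a_i>\varepsilon_k$, perform the following *sweep*.
   - For $i=1,\dots,2n$ in turn, compute $\alpha=S_k(u,v,d_i,a_i)$. Replace $a_i$ by $\delta a_i$ if $\alpha=0$, and by $\alpha$ otherwise. If $\alpha>\varepsilon_k$, replace $u$ by $u+\alpha d_i$ (a *move*).
   - After the $2n$ searches, choose a new $v\in\Pi(u)$.
4. Set $(x^{k+1},y^{k+1})=(u,v)$.

---

Theorem 4.1 of [6] asserts the Lu–Zhang conditions at the cluster points of this method, with no relation imposed between $\tau_k$ and $\varepsilon_k$. Some relation is necessary.

**Example 4.1** Suppose that $\lambda=\inf_k\tau_k\varepsilon_k>0$, as happens for $\tau_k=2^k$ and $\varepsilon_k=2^{-k-1}$. Let $e=(1,\dots,1)$, $f(x)=\frac12\|x-\frac\lambda2e\|^2$ and $x^0=0$. For every $i$ and every $t>\varepsilon_k$,

$$q_k(td_i,0)-q_k(0,0)\ge\frac t2\big((1+\tau_k)t-\lambda\big)>0.$$

No move is ever made, so $x^k=y^k=0$ for all $k$. But no component of $\nabla f(0)=-\frac\lambda2e$ vanishes. The Lu–Zhang conditions thus fail at the only cluster point, although $f$ is smooth and coercive.

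The proof in [6] identifies $g_k(x^{k+1}+\rho e_i,y^{k+1})^Te_i$ with $\nabla f(x^{k+1}+\rho e_i)^Te_i$ when $x_i^{k+1}=y_i^{k+1}$. These quantities differ by $\tau_k\rho$, and $\rho$ is only known to be $O(\varepsilon_k)$.

The natural remedy is to require $\tau_k\varepsilon_k\to0$. Couplings of this kind are known in derivative-free penalty methods [12], and this one is built into the stopping rule of [8]. The next result supplies a substitute for (4). Its termination argument is the count of successful steps familiar from direct search [13].

**Proposition 4.1** *Let $c=\max\{\sigma,1/\delta\}$. For every $k$, the inner loop of Algorithm 2 terminates at a pair $(x,y)=(x^{k+1},y^{k+1})\in C$. Moreover, there is a set $I=I_k$ with $|I|=s$ such that $\|x-y\|=\|x_{\bar I}\|$ and, for each search direction $d$,*

$$\frac{f(x+td)-f(x)}{t}+\tau_k\,d^Tx_{\bar I}>-\Big(\gamma+\frac{\tau_k}{2}\Big)t\quad\text{for some }t\in\,]0,c\varepsilon_k].\tag{5}$$

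**Proof** Each move decreases $q_k$ by at least $\gamma\varepsilon_k^2$, so by (2) there are finitely many moves. A sweep without moves replaces each $a_i$ by a number not exceeding $\max\{\delta a_i,\varepsilon_k\}$. Hence the loop terminates.

Since $\varepsilon_k<1$, there is at least one sweep. Without a restart, the first sweep repeats the searches of step 1 and passes through $(x^{\rm trial},y^k)$. After a restart, it begins at $(x^0,y^0)$. In either case $f(x)\le q_k(x,y)\le f(x^0)$, so $(x,y)\in C$ by Lemma 2.1.

The last sweep contains no move, because a move leaves $a_i>\varepsilon_k$. All its searches therefore start from one pair $(x,v)$. Here $v\in\Pi(x)$, since $y^0\in\Pi(x^0)$ and every sweep ends with a projection. By Lemma 2.1, $v=x_I$ with $|I|=s$. As $y\in\Pi(x)$ too, $\|x-y\|=\|x-v\|=\|x_{\bar I}\|$.

Finally, the last search along $d_i$ ended with an unsuccessful step $t$. This step equals $a_i/\delta$ or $\sigma a_i$, where $a_i\le\varepsilon_k$ is the final tentative step. Expanding $q_k(x+td_i,x_I)-q_k(x,x_I)>-\gamma t^2$ and dividing by $t$ gives (5). $\square$

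**Theorem 4.1** *Under Assumption 2.1, Algorithm 2 generates an infinite bounded sequence $\{(x^k,y^k)\}$, and every cluster point $(\bar x,\bar y)$ satisfies $\bar x=\bar y\in Y$. If, in addition, $\tau_k\varepsilon_k\to0$, then $\bar x$ satisfies the Lu–Zhang conditions for problem (1).*

**Proof** By Proposition 4.1, the sequence is infinite and lies in $C$. Take a subsequence along which $(x^{k+1},y^{k+1})\to(\bar x,\bar y)$ and $I_k=I$ is constant. For each $d$, the difference quotient in (5) tends to $\nabla f(\bar x)^Td$, by the mean value theorem and the continuity of $\nabla f$.

Dividing (5) by $\tau_k$ and passing to the limit gives $d^T\bar x_{\bar I}\ge0$ for all $d=\pm e_i$. Hence $\bar x_{\bar I}=0$ and $\|\bar x-\bar y\|=\|\bar x_{\bar I}\|=0$.

For $d=\pm e_i$ with $i\in I$, the second term of (5) vanishes. If $\tau_k\varepsilon_k\to0$, the right-hand side tends to zero, so $\pm\nabla f(\bar x)^Te_i\ge0$. Thus $\nabla f(\bar x)_I=0$. $\square$

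## 5 Comparison with Earlier Proofs

The analysis in [5] relies on exact block minimization, so it does not cover Algorithm 1. The closest analyses of the inexact method known to us are [6] and [7]. The latter treats a much larger class of problems, but its scheme has no restart test and its convergence theorems presuppose a cluster point. Table 1 shows how each part of the argument is handled.

**Table 1** Ingredients of the proofs for the gradient-based method

| Task | In [6] | In [7] | Here |
|---|---|---|---|
| Bounded inner iterates | Coercivity of the penalty function (Lemma 3.1) | Level sets of the penalty function (Lemma 4.3) | The set $C$ |
| Bounded outer iterates | Separate estimate (Proposition 3.3) | Not asserted | The same set $C$ |
| Finite inner loop | Quoted asymptotic property of the Armijo rule (Propositions 3.1, 3.2) | The same property, proved from rejected steps and the mean value theorem (Lemma 4.4, Proposition 4.5) | Continuity of (3) at one fixed step |
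| Feasibility | Bound on the penalty value and semicontinuity of the $\ell_0$-norm (Proposition 3.3) | Stationarity for a feasibility problem (Proposition 3.2) | (4) divided by $\tau_k$ |
| Stationarity | Three cases for the supports (Theorem 3.1) | Limiting normal cones and asymptotic regularity (Theorems 3.3, 3.4) | The components of (4) in $I$ |

## 6 Conclusions

For a continuously differentiable objective with a bounded initial level set, the convergence theorem for the inexact PD method rests on three facts. The iterates stay in one compact set. A step that passes the Armijo test strictly also passes it nearby. The stopping test splits into the two equations of the Lu–Zhang conditions.

The same plan handles the derivative-free method when $\tau_k\varepsilon_k\to0$, whereas stationarity can fail for every parameter sequence with $\inf_k\tau_k\varepsilon_k>0$. We have not classified the sequences lying between these two cases.
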